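\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\MC}{\ensuremath{\textsc{MC}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\ParityL}{\ensuremath{\oplus\mathsf{L}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\F}{\ensuremath{\mathbb{F}_2}}
\newcommand{\tup}[1]{\ensuremath{\mathbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\bf Parity and Arbitrary Connectives in First-order Model Checking Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We fix a finite relational structure $A$ and a finite set of Boolean connectives, and ask how hard it is to evaluate on $A$ a prenex sentence built with those connectives. With one kind of quantifier there is always a dichotomy. With both, we classify every case except the conjunctive and disjunctive ones, which amount to quantified constraint satisfaction. The main result concerns affine connectives, such as exclusive or: according to an explicit criterion on $A$, the problem is in \Logspace, \ParityL-complete or \Pspace-complete. For example, on a set with equality alone it is \Pspace-complete for three elements and for five or more, but \ParityL-complete for four.
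\end{abstract}

\section{Introduction}

The \emph{expression complexity} of a logic on a structure $A$ is the complexity of deciding which of its sentences hold in $A$ \cite{Vardi}. Martin \cite{Martin} examined it, on finite relational structures, for the positive fragments of first-order logic with one quantifier. He proved that $\{\wedge,\vee,\exists\}$ is always in \Logspace\ or \NP-complete, and that $\{\vee,\forall,=\}$ is always in \Ptime\ or \coNP-complete. The latter logic is hard on every structure with at least three elements.

The cases he left open are the constraint satisfaction problem (CSP) and its dual, since settled by Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. For two quantifiers, Madelaine and Martin \cite{MM} showed that $\{\wedge,\vee,\exists,\forall\}$ is in \Logspace\ or complete for \NP, \coNP\ or \Pspace; a second proof is in \cite{BKMMW}. This leaves only the quantified CSP (QCSP) and its dual, where further complexities occur \cite{ZM}. There are also extensions to infinite structures \cite{BHR,BKMMW} and to promise problems \cite{ABB}.

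All this work takes its connectives from $\wedge,\vee,\neg$. In propositional logic it has been customary since Lewis \cite{Lewis} to allow an arbitrary finite set of Boolean functions. We determine how far the first-order classifications extend when the same freedom is allowed. As in \cite{Martin}, the inputs are prenex sentences.

For most sets of connectives, standard arguments lead back to the known fragments. The exception is the affine connectives, for which an input says in effect
\[ Q_1x_1\ldots Q_nx_n\ \ \mbox{``an odd number of the atoms $\alpha_1,\ldots,\alpha_m$ are true''.} \]
The propositional version of this problem is trivial. On a structure, however, distinct atoms share variables, and we obtain a trichotomy between \Logspace, \ParityL-complete and \Pspace-complete (Theorem~\ref{thm:parity}). The easy structures are those on which the atoms behave as quadratic polynomials over \F. Our principal result is the lower bound for all the others. The trichotomy also shows a limit to the rule, seen in \cite{Martin,MM}, that equality and a universal quantifier cause hardness from some domain size onwards and for no smaller size. Under parity, a three-element set with equality is hard and a four-element set is easy (Corollary~\ref{cor:equality}).

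The closest relative of our criterion that we know is in counting complexity. Goldberg, Grohe, Jerrum and Thurley \cite{GGJT} characterise the tractable partition functions of Hadamard matrices by conditions that include a group condition and a degree-two condition. Our conditions (Q2) and (Q3) are analogous to these. For the lower bound we use the order of the quantifiers to simulate conjunction and relativised quantification, and then apply the algebraic hardness criterion for CSPs.

Section 2 fixes the definitions and divides the sets of connectives into classes. Sections 3 and 4 dispose of the classes that reduce to known fragments, and Section 5 treats parity. In Section 6 we drop the assumption of prenex form, and Section 7 lists some remaining questions.

\section{Preliminaries}

Structures are finite and non-empty, and have finitely many relations, each of positive arity. We write $D$ for the domain of $A$, and $||A||$ for its size. Equality is available only when it is one of the relations of $A$. Truth values are identified with the elements of \F.

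Let $B$ be a finite set of Boolean functions, let $Q$ be a non-empty subset of $\{\exists,\forall\}$, and put $\Gamma:=B\cup Q$. An input to $\Gamma$-$\MC(A)$ is a prenex sentence with quantifiers from $Q$, whose matrix is built from atoms by the connectives of $B$. The question is whether it holds in $A$. We tolerate vacuous quantifiers, since they can be deleted. We often read a sentence as a game in which Existential and Universal choose, in turn, the values of the variables they own.

The problem is in \Pspace. It is in \NP\ if $Q=\{\exists\}$, and in \coNP\ if $Q=\{\forall\}$. A matrix can be evaluated at a given assignment in logarithmic space \cite{Lynch}. Completeness refers to many-one reductions, in logarithmic space for \ParityL\ and in polynomial time otherwise. Our source of \Pspace-hardness is the truth of quantified Boolean formulae, which is hard already with a matrix in 3-CNF \cite{Stockmeyer}.

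Call $B$ \emph{unary} if each of its members depends on at most one argument. If $B$ is not unary, call it
\begin{itemize}
\item \emph{conjunctive} (\emph{disjunctive}) if each member is a constant or a conjunction (disjunction) of some of its arguments;
\item \emph{affine} if each member is a polynomial of degree at most one over \F.
\end{itemize}
By a \emph{median} we mean any of the three functions $m(x,y,z)$ given by
\[ (x\wedge y)\vee(y\wedge z)\vee(z\wedge x),\qquad y\wedge(x\vee z),\qquad z\vee(x\wedge y). \]
Each satisfies $m(x,y,0)=x\wedge y$ and $m(x,1,z)=x\vee z$. We use three known results.

\begin{theorem}[Post \cite{Post}]\label{thm:post}
If $B$ is not unary, conjunctive, disjunctive or affine, then some formula over $B$ computes a median.
\end{theorem}

\begin{theorem}[\cite{BDHM,HRV}]\label{thm:linalg}
Solvability of linear systems over \F\ is \ParityL-complete. Ranks, bases of kernels and solutions of linear systems over \F\ can be computed in logarithmic space with a \ParityL\ oracle. A problem decided by a fixed number of successive such computations is in \ParityL.
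\end{theorem}

A \emph{weak near-unanimity} operation is an operation $f$ of arity at least two that satisfies $f(x,\ldots,x)=x$ and
\[ f(y,x,\ldots,x)=f(x,y,\ldots,x)=\cdots=f(x,\ldots,x,y). \]
A \emph{primitive positive} formula is one built with $\wedge$, $\exists$ and $=$.

\begin{theorem}[\cite{BJK,MMcK}; see \cite{ZhukStrong}]\label{thm:wnu}
Let a finite structure have every singleton among its relations, and suppose that no weak near-unanimity operation preserves all its relations. Then there are a subset $S$ of its domain and a surjection $h:S\to\{0,1\}$ such that the preimage under $h$ of every Boolean relation has a primitive positive definition.
\end{theorem}

\section{Logics of Conjunction or Disjunction}

Call a subformula \emph{relevant} if each connective on the path from the root to it depends on the argument that the path enters. Relevance can be tested in logarithmic space.

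\begin{proposition}\label{prop:conj}
If $B$ is unary, then $\Gamma$-$\MC(A)$ is in \Logspace. If $B$ is conjunctive, then $\Gamma$-$\MC(A)$ is logspace equivalent to $(\{\wedge\}\cup Q)$-$\MC(A)$, apart from inputs that the reduction itself decides. The same holds for disjunctive $B$ and $\vee$.
\end{proposition}
\begin{proof}
For unary $B$ at most one atom is relevant, so only boundedly many quantifiers matter.

For conjunctive $B$, the matrix is false if some relevant subformula has the constant $0$ as its main connective. Otherwise it is equivalent to the conjunction of its relevant atoms, and is true if there are none. Conversely, take a connective that depends on at least two arguments. To express $\varphi\wedge\alpha$ for an atom $\alpha$, put $\varphi$ in one of those arguments and $\alpha$ in all the other places. The disjunctive case is dual.
\end{proof}

\section{Logics with a Median}

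In this section, some formula over $B$ computes a median $m$. Call $\Gamma$-$\MC(A)$ \emph{trivial} if all its inputs have the same answer. The next proof adapts the propositional device of replacing a constant by a variable that is forced to take its value \cite{Lewis}.

\begin{lemma}\label{lem:constants}
If $\Gamma$-$\MC(A)$ is not trivial, then $(\{\wedge,\vee\}\cup Q)$-$\MC(A)$ reduces to it. If also some member of $B$ is not monotone, then $(\{\wedge,\vee,\neg\}\cup Q)$-$\MC(A)$ reduces to it.
\end{lemma}
\begin{proof}
Move any negations in the input to the atoms, and rebalance the positive formula above them to logarithmic depth \cite{Wegener}. The median and the constants $0,1$ express $\wedge$ and $\vee$. A non-monotone connective and the constants express $\neg$. So we obtain in polynomial time an equivalent matrix $\varphi$ over $B\cup\{0,1\}$.

Fix a true and a false input of $\Gamma$-$\MC(A)$, on disjoint sets of fresh variables, with matrices $\alpha$ and $\beta$ respectively. Let $\varphi'$ be $\varphi$ with $\alpha$ in place of $1$ and $\beta$ in place of $0$. The new sentence has the two fixed prefixes, then the original prefix, and then the matrix $m(\varphi',\alpha,\beta)$.

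If the input is true, Existential makes $\alpha$ true. The matrix then equals $1$ or $\varphi$, according to the value of $\beta$, and she wins. If the input is false, Universal makes $\beta$ false. The matrix then equals $0$ or $\varphi$, and he wins.
\end{proof}

We recall the known criteria for $\wedge$ and $\vee$. The problem $\{\wedge,\vee,\exists\}$-$\MC(A)$ is in \Logspace\ if, for some element $a$, every non-empty relation contains $(a,\ldots,a)$. Otherwise it is \NP-complete \cite{Martin}. The case of $\forall$ is dual.

For two quantifiers, a \emph{surjective hyper-endomorphism} is a map $f$ from $D$ to its non-empty subsets, whose values cover $D$, such that $R(a_1,\ldots,a_k)$ implies $R(b_1,\ldots,b_k)$ whenever each $b_i\in f(a_i)$. It is of \emph{kind A} if $f(u)=D$ for some $u$, and of \emph{kind E} if some $e$ lies in every $f(a)$. By \cite{MM}, the problem $\{\wedge,\vee,\exists,\forall\}$-$\MC(A)$ is in \Logspace\ if both kinds exist, \NP-complete if only kind A does, \coNP-complete if only kind E does, and \Pspace-complete otherwise.

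\begin{theorem}\label{thm:median}
Suppose that $B$ expresses a median and $\Gamma$-$\MC(A)$ is not trivial.
\begin{itemize}
\item If all members of $B$ are monotone, then $\Gamma$-$\MC(A)$ is classified by the same criteria as $(\{\wedge,\vee\}\cup Q)$-$\MC(A)$.
\item Otherwise, it is in \Logspace\ if every relation of $A$ is empty or full. If not, it is complete for \NP, \coNP\ or \Pspace, according as $Q$ is $\{\exists\}$, $\{\forall\}$ or $\{\exists,\forall\}$.
\end{itemize}
\end{theorem}
\begin{proof}
In the first part, hardness follows from Lemma~\ref{lem:constants}, and the algorithms of \cite{Martin,MM} need only that the matrix is monotone in its atoms. Indeed, in the easy case for one quantifier we evaluate the matrix with every variable set to $a$. For two quantifiers, a true matrix stays true when each value $a_i$ is replaced by an element of $f(a_i)$. So kind A lets us fix all universal variables to $u$, and kind E lets us fix all existential variables to $e$. If both kinds exist, their composite is of both kinds at once, and we may make both substitutions.

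In the second part, if every relation is empty or full then every atom is constant. Otherwise some relation $R$ takes both truth values. Atoms $R(\tup{x}_1),R(\tup{x}_2),\ldots$ on disjoint tuples of variables then serve as independent Boolean variables, and Lemma~\ref{lem:constants} gives hardness.
\end{proof}

\section{Logics of Parity}

Throughout this section $B$ is affine, and sums are over \F.

\begin{lemma}\label{lem:sums}
In logarithmic space, a matrix over $B$ can be rewritten as a constant plus a sum of atoms, and a sum of an odd number of atoms can be rewritten as a matrix over $B$.
\end{lemma}
\begin{proof}
For the first claim, add the relevant atoms and the constant terms of the relevant connectives. For the second, identify arguments of a connective to obtain $g(x,y,w)=x+y+\delta w+\varepsilon$. Then $g(g(x,y,x),z,x)=x+y+z$. Pad the sum with pairs of equal atoms until its length is a power of three, and use a balanced ternary tree.
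\end{proof}

Fix an element $o\in D$. For $\tup{x}\in D^n$ and $J\subseteq\{1,\ldots,n\}$, let $\tup{x}^J$ agree with $\tup{x}$ on $J$ and be $o$ elsewhere. Every function $p:D^n\to\F$ has the M\"obius expansion
\begin{equation}\label{eq:mobius}
p=\sum_{I}p_I,\qquad\mbox{where}\quad p_I(\tup{x}):=\sum_{J\subseteq I}p(\tup{x}^J).
\end{equation}
The function $p_I$ depends only on the arguments in $I$. It is zero if $p$ fails to depend on one of them.

\begin{proposition}\label{prop:onequant}
If $Q$ has one member, then $\Gamma$-$\MC(A)$ is in \Logspace.
\end{proposition}
\begin{proof}
Let $p$ be the matrix and $r$ the largest arity of a relation. Then $p_I=0$ for $|I|>r$. So if $p$ is constant on the assignments in which at most $r$ variables differ from $o$, it is constant everywhere. It therefore suffices to try those assignments.
\end{proof}

For the rest of the section, $Q=\{\exists,\forall\}$.

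\subsection{Linear and quadratic structures}

Placing an element $a$ in the $i$th argument of a relation $R$ leaves a function of the other arguments. Consider this function modulo the constant functions. The \emph{type} $\theta(a)$ is the list of these classes, over all $R$ and $i$. Types lie in a vector space over \F. Put $T:=\theta(D)$, and write $a\equiv b$ for $\theta(a)=\theta(b)$. Thus $a\equiv b$ means that replacing $a$ by $b$ in one argument of a relation changes its value by an amount independent of the other arguments.

Call a set of vectors \emph{flat} if it is closed under $x+y+z$, that is, if it is empty or an affine subspace. Let $U$ be the vector space spanned by the functions $a\mapsto R(o,\ldots,o,a,o,\ldots,o)$, over all relations and positions. For $u\in U$, let
\[ T_u:=\{t\in T:\ u\mbox{ is constant on }\theta^{-1}(t)\}. \]
We call $A$ \emph{linear} if $|T|=1$. This says that each relation is a sum of functions of one argument. We call $A$ \emph{quadratic} if the following hold.
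\begin{itemize}
\item[(Q1)] Each relation is a sum of functions of at most two of its arguments.
\item[(Q2)] $T$ is flat.
\item[(Q3)] For each $u\in U$, the set $T_u$ is flat, and the function that $u$ induces on it is a polynomial of degree at most two.
\end{itemize}
Every linear structure is quadratic.

\begin{proposition}\label{prop:linear}
If $A$ is linear, then $\Gamma$-$\MC(A)$ is in \Logspace.
\end{proposition}
\begin{proof}
The matrix has the form $c+\sum_iu_i(x_i)$. If some $u_i$ is not constant, the owner of the last such variable wins. Otherwise the matrix is constant.
\end{proof}

For quadratic structures we first solve a game on bits. The normal form below is Dickson's classical reduction of a quadratic form, carried out so as to respect the order of the variables. As with the Bruhat decomposition of a matrix, its shape can be recovered from ranks of submatrices.

\begin{lemma}\label{lem:game}
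The truth of $Q_1x_1\ldots Q_nx_n\,[q(\tup{x})=1]$, where the variables range over \F\ and $q$ has degree at most two, can be decided in \ParityL.
\end{lemma}
\begin{proof}
Call a substitution \emph{triangular} if it adds to each variable an affine function of the earlier ones. Such substitutions form a group. They preserve the truth of the sentence, because they only permute the two moves available at each position.

\emph{A normal form.} We claim that a triangular substitution brings $q$ to the form
\begin{equation}\label{eq:normal}
c+\sum_{(i,j)\in\Pi}x_ix_j+\sum_{k\in K}x_k,
\end{equation}
where $i<j$ in each pair, and no index appears twice. Write $q=x_n\ell+q'$, with $\ell$ and $q'$ free of $x_n$. If $\ell$ is constant, apply induction to $q'$. Otherwise let $x_i$ be the last variable of $\ell$, and substitute for $x_i$ so that $\ell$ becomes $x_i$. Now $q=x_i(x_n+\ell')+q''$, where $\ell'$ is affine and neither $\ell'$ nor $q''$ contains $x_i$ or $x_n$. A substitution for $x_n$ gives $x_ix_n+q''$. Apply induction to $q''$, on the remaining variables.

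\emph{The winner.} Call $j$ \emph{decisive} if $j\in K$, or if there is a pair $(i,j)\in\Pi$ with $Q_i=Q_j$. Suppose $j$ is the largest decisive index. Its owner plays $1$ at its partner $i$, if there is one, and $0$ at every other move except $j$. Each pair that ends after $j$ has one member belonging to this player, and so contributes $0$. All other terms are determined once $x_j$ is chosen, and $x_j$ has coefficient $1$. So the owner of $j$ wins. If no index is decisive, either player can force the value $c$ by always playing $0$.

\emph{The computation.} It remains to find $\Pi$, the largest element of $K$, and, if $K$ is empty, the constant $c$. Let
\[ M(v,w):=q(v+w)+q(v)+q(w)+q(0), \]
which is a bilinear form. Let $F_i$ be the span of the unit vectors $e_i,\ldots,e_n$, with $F_{n+1}=0$. The linear part of a triangular substitution preserves each $F_i$ and transports $M$. Hence the following three calculations may be performed on the given $q$ and verified on (\ref{eq:normal}).

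First, let $\rho(i,j)$ be the rank of $M$ on $F_i\times F_j$. In normal form the matrix of $M$ has at most one $1$ in each row and column. So, for $i<j$, we have $(i,j)\in\Pi$ exactly when
\[ \rho(i,j)-\rho(i+1,j)-\rho(i,j+1)+\rho(i+1,j+1)=1. \]

Second, for $v$ in the kernel of $M$, the difference $q(\tup{x}+v)+q(\tup{x})$ is independent of $\tup{x}$ and linear in $v$. It is non-zero for some $v\in F_k\cap\ker M$ exactly when $K$ has an element at least $k$. This can be tested on a basis.

Third, suppose $K$ is empty. Let $W$ be the sum over $j$ of the spaces $\{v\in F_j: M(v,F_j)=0\}$. In normal form, $W$ is spanned by the $e_j$ for which $j$ is not the first member of a pair. For $w\in W$ we then have
\[ q(\tup{x}+w)+q(\tup{x})=\sum_{(i,j)\in\Pi}x_iw_j. \]
Consider the equations $q(\tup{x}+w)=q(\tup{x})$, for $w$ in a spanning set of $W$. They form a solvable linear system in $\tup{x}$, and each solution satisfies $q(\tup{x})=c$.

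The result follows from Theorem~\ref{thm:linalg}.
\end{proof}

\begin{proposition}\label{prop:quadratic}
If $A$ is quadratic, then $\Gamma$-$\MC(A)$ is in \ParityL.
\end{proposition}
\begin{proof}
By (Q2) we may identify $T$ affinely with $\F^d$, with $\theta(o)$ as the origin. Expand each relation by (\ref{eq:mobius}). By (Q1), only the terms $R_I$ with $|I|\le2$ remain. Those with $|I|=1$ lie in $U$, up to a constant.

Let $|I|=2$, and display only these two arguments, the others being $o$. Then
\[ R_I(a,b)=[R(a,b)+R(a,o)]+[R(o,b)+R(o,o)]. \]
The sum of the values of a function at two given points is a linear functional that vanishes on constant functions. So, for fixed $b$, the value $R_I(a,b)$ is a linear function of $\theta(a)\in\F^d$. By symmetry, $R_I$ is bilinear in the two types.

We can therefore rewrite a matrix, in logarithmic space, as
\[ q(\theta(x_1),\ldots,\theta(x_n))+\sum_iu_i(x_i), \]
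with $q$ of degree at most two and each $u_i\in U$. The move $x_i$ matters only through the pair $(\theta(x_i),u_i(x_i))$.

For each $u\in U$, use (Q3) to choose affine functions $\ell_1,\ldots,\ell_r$ on $\F^d$ whose common zero set is $T_u$. If $T_u$ is empty, take $\ell_1=1$. Choose also a polynomial $g$ of degree at most two that agrees with $u$ on $T_u$. With new bits $s_1,\ldots,s_r$, put
\[ \hat u(t,\tup{s}):=g(t)+s_1\ell_1(t)+\cdots+s_r\ell_r(t). \]
For $t\in T_u$ this takes only the value of $u$, and for other $t$ it takes both values. So the pairs $(t,\hat u(t,\tup{s}))$ are exactly the pairs $(\theta(a),u(a))$. Replace each $x_i$ by bits $t_i,\tup{s}_i$ with the same owner, $\theta(x_i)$ by $t_i$, and $u_i(x_i)$ by $\hat u_i(t_i,\tup{s}_i)$. The winner is unchanged, and Lemma~\ref{lem:game} applies.
\end{proof}

\subsection{Enforcing relations}

The logic has no conjunction. However, a player who can change the parity at a late move wins whatever happened earlier. We use this to punish a player who violates a constraint.

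A \emph{gadget} $G(\tup{x})$ consists of a quantifier prefix $\tup{Q}\tup{y}$ and a sum of atoms $p(\tup{x},\tup{y})$, possibly empty. It is \emph{even} if the sum has an even number of terms. Its \emph{outcome} at $\tup{a}$ is the set of values that Existential can force:
\[ G(\tup{a}):=\{b\in\F:\ A\models\tup{Q}\tup{y}\,[p(\tup{a},\tup{y})=b]\}. \]
There are three ways to form new gadgets, all preserving evenness.
\begin{itemize}
\item We may quantify a free variable. The outcome of $\exists x\,G$ is the union of the outcomes of $G$ over the values of $x$, and that of $\forall x\,G$ is their intersection.
\item The \emph{dual} $G^*$ has every quantifier reversed. Then $b\in G^*(\tup{a})$ if, and only if, $b+1\notin G(\tup{a})$. In particular, $\{0\}$ remains $\{0\}$ and $\emptyset$ becomes \F.
\item With bound variables renamed apart, $G\triangleleft H$ has the prefix of $G$, then the prefix of $H$, and the two sums added together. If $H(\tup{a})$ is $\emptyset$ or \F, the outcome is $H(\tup{a})$. If $H(\tup{a})=\{0\}$, the outcome is $G(\tup{a})$.
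\end{itemize}
An even gadget \emph{enforces} a relation if its outcome is $\{0\}$ on that relation and $\emptyset$ off it. This includes relations of arity zero, that is, statements.

\begin{lemma}\label{lem:closure}
The enforceable relations include the full relations, and are closed under substitution of variables, $\wedge$, $\exists$ and $\forall$. If $C(\tup{x},\tup{y})$ and $C'(\tup{x},\tup{y})$ are enforceable and $p(\tup{x},\tup{y})$ is a sum of atoms, then the following conditions on $\tup{x}$ are enforceable.
\begin{itemize}
\item[$(i)$] Some $\tup{y}$ satisfies $C$, and every such $\tup{y}$ satisfies $C'$.
\item[$(ii)$] Some $\tup{y}$ satisfies $C$, and $p(\tup{x},\tup{y})$ has the same value for all such $\tup{y}$.
\end{itemize}
Each construction uses $p$ and the gadget for $C$ at most three times, and any other given gadget once.
\end{lemma}
\begin{proof}
The empty sum enforces a full relation. Conjunction is obtained by $\triangleleft$, and substitution and quantification are immediate.

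Let $G$ and $G'$ enforce $C$ and $C'$. The gadget $G'\triangleleft G^*$ has outcome \F\ where $C$ fails, and agrees with $G'$ where $C$ holds. Hence $(i)$ is enforced by
\[ \big(\forall\tup{y}\,(G'\triangleleft G^*)\big)\triangleleft(\exists\tup{y}\,G). \]
For $(ii)$, let $H$ be the quantifier-free even gadget $p(\tup{x},\tup{y})+p(\tup{x},\tup{y}')$, and take
\[ \big(\forall\tup{y}\,\forall\tup{y}'\,(H\triangleleft G^*(\tup{x},\tup{y})\triangleleft G^*(\tup{x},\tup{y}'))\big)\triangleleft(\exists\tup{y}\,G). \]
If no $\tup{y}$ satisfies $C$, the outcome is $\emptyset$. Otherwise it is the intersection of the singletons $\{p(\tup{x},\tup{y})+p(\tup{x},\tup{y}')\}$, over all $\tup{y},\tup{y}'$ satisfying $C$. The choice $\tup{y}=\tup{y}'$ contributes $\{0\}$. So the outcome is $\{0\}$ if $p$ is constant on these tuples, and $\emptyset$ if not.
\end{proof}

In particular, every equation
\begin{equation}\label{eq:types}
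\theta(x_1)+\cdots+\theta(x_k)=0
\end{equation}
is enforced by a gadget with $O(k)$ atoms. Indeed, it says that for each relation $R$ and each position, $\sum_jR(\ldots,x_j,\ldots)$ is constant in the other arguments. This is a conjunction of instances of $(ii)$ with $C$ full. The case $k=2$ is $x_1\equiv x_2$.

\begin{lemma}\label{lem:sentence}
Suppose $A$ is not linear. From a gadget enforcing a statement we can compute, in logarithmic space, an input of $\Gamma$-$\MC(A)$ with the same truth value as that statement.
\end{lemma}
\begin{proof}
Some relation $R$ takes both values, so the gadget $H:=\exists\tup{y}\,R(\tup{y})$ has outcome \F. If $G$ is the given gadget, then $H\triangleleft G$ has outcome \F\ when the statement is true, and $\emptyset$ when it is false. It has an odd number of atoms, so Lemma~\ref{lem:sums} turns it into the required sentence.
\end{proof}

\subsection{The lower bounds}

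\begin{proposition}\label{prop:parityhard}
If $A$ is not linear, then $\Gamma$-$\MC(A)$ is \ParityL-hard.
\end{proposition}
\begin{proof}
Take a linear system over \F\ in unknowns $v_1,\ldots,v_n$. Replace each equation $\sum_{i\in I}v_i=b$ by
\[ \sum_{i\in I}\big(\theta(x_i)+\theta(c)\big)=b\,\big(\theta(c')+\theta(c)\big), \]
and put $\forall c\,\forall c'\,\exists\tup{x}$ before the conjunction. By (\ref{eq:types}), a gadget enforcing this statement can be written in logarithmic space.

If the system has a solution, take $x_i=c$ when $v_i=0$ and $x_i=c'$ when $v_i=1$. Conversely, suppose the statement holds. Choose $c\not\equiv c'$, and a linear functional $\lambda$ with $\lambda(\theta(c')+\theta(c))=1$. Then $v_i:=\lambda(\theta(x_i)+\theta(c))$ solves the system.
\end{proof}

For $C\subseteq D^k$, let $\theta(C)\subseteq T^k$ be its image under $\theta$ in each coordinate.

\begin{proposition}\label{prop:pspace}
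If $\theta(C)$ is not flat for some enforceable $C$, then $\Gamma$-$\MC(A)$ is \Pspace-complete.
\end{proposition}
\begin{proof}
The hypothesis gives $|T|\ge2$. Let $\mathbf{T}$ be the structure on $T$ whose relations are $\theta(C)$, the singletons, and
\[ P:=\{(t_1,t_2,t_3,t_4)\in T^4:\ t_1+t_2+t_3+t_4=0\}. \]

\emph{The structure $\mathbf{T}$ satisfies the hypothesis of Theorem~\ref{thm:wnu}.} Suppose a weak near-unanimity operation $f$, of arity $k$, preserves its relations. Fix $t\in T$, and put $g(a):=f(a,t,\ldots,t)+t$. Consider the four tuples
\[ (a_1,\ldots,a_i,t,\ldots,t),\quad(a_1,\ldots,a_{i-1},t,\ldots,t),\quad(t,\ldots,a_i,\ldots,t),\quad(t,\ldots,t), \]
where the third has $a_i$ in position $i$. They sum to zero in each coordinate, so their images under $f$ sum to zero. The last two images are $g(a_i)+t$ and $t$. By induction on $i$,
\[ f(a_1,\ldots,a_k)=t+g(a_1)+\cdots+g(a_k). \]
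Now $f(a,\ldots,a)=a$ gives $k\,g(a)=a+t$. Since $|T|\ge2$, the arity $k$ is odd and $g(a)=a+t$. Thus $f$ is the sum of its arguments, of which there are at least three. Making all but the first three equal, we find that $\theta(C)$ is flat, a contradiction.

\emph{A Boolean algebra with parameters.} Theorem~\ref{thm:wnu} provides a surjection $h$ onto $\{0,1\}$. Take primitive positive definitions of the preimages under $h$ of $\{0,1\}$, of equality, and of the graph of the Sheffer stroke $x|y:=\neg(x\wedge y)$.

We read these definitions on $D$. Equality becomes $\equiv$, the relation $P$ becomes an instance of (\ref{eq:types}), and $\theta(C)$ becomes $\exists\tup{x}'\,(C(\tup{x}')\wedge\bigwedge_ix_i\equiv x_i')$. The singleton $\{t\}$ becomes $x\equiv c_t$, where $\tup{c}=(c_t)_{t\in T}$ is a tuple of new variables. We obtain enforceable relations
\[ S(x;\tup{c}),\qquad E(x,y;\tup{c}),\qquad N(x,y,z;\tup{c}). \]
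By adding conjuncts, we may assume that $E$ and $N$ hold only of elements of $S$. Call $\tup{c}$ \emph{intended} if $\theta(c_t)=t$ for all $t$. For intended $\tup{c}$, the quotient $S/E$ is the two-element Boolean algebra and $N$ gives its stroke.

We have no means of forcing $\tup{c}$ to be intended. Instead we force it to define some Boolean algebra. Consider the following universally quantified implications, with $\tup{c}$ suppressed:
\begin{gather*}
S(x)\to E(x,x),\qquad E(x,y)\wedge E(z,y)\to E(x,z),\\
S(x)\wedge S(y)\to\exists z\,N(x,y,z),\\
N(x,y,z)\wedge N(x',y',z')\wedge E(x,x')\wedge E(y,y')\to E(z,z').
\end{gather*}
They ensure that $E$ is an equivalence relation on $S$, and that $N$ induces a binary operation on $S/E$. Boolean algebras are axiomatised by finitely many identities in the stroke \cite{Sheffer}. Add one implication for each identity. Its premise uses $S$ and $N$ to name the values of all the subterms, and its conclusion relates the two sides by $E$.

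Call $\tup{c}$ \emph{good} if all these implications hold and all their premises are satisfiable. Goodness is enforceable, by Lemma~\ref{lem:closure}$(i)$. Intended tuples are good. For every good tuple, $S/E$ is a finite Boolean algebra, and so is isomorphic to $\{0,1\}^r$ for some $r\ge0$.

\emph{The reduction.} Let $\Phi=Q_1v_1\ldots Q_nv_n\,F$ be a quantified Boolean formula, with $F$ written as a circuit of strokes. Add gates computing the constant $1=v_1|(v_1|v_1)$. Let $\psi(\tup{x};\tup{c})$ say that there are values for the gates such that $N$ holds at each gate, and $E$ relates the output to the gate for $1$. Consider the statement
\[ \mbox{for all good }\tup{c},\quad(Q_1x_1\in S)\ldots(Q_nx_n\in S)\ \psi(\tup{x};\tup{c}). \]
For good $\tup{c}$, the inner part says that $Q_1v_1\ldots Q_nv_n\,[F=1]$ holds in $\{0,1\}^r$. If $\Phi$ is true, Existential achieves this by following her strategy in each coordinate. If $\Phi$ is false, the inner part fails for intended $\tup{c}$. So the statement is equivalent to $\Phi$.

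Good tuples exist, and $S$ is non-empty for each of them. So the relativised universal quantifiers may be implemented by Lemma~\ref{lem:closure}$(i)$. Each step of the construction uses the gadget built so far once, and adds a bounded number of atoms and quantifiers. We thus obtain in polynomial time a gadget enforcing the statement, and Lemma~\ref{lem:sentence} completes the reduction.
\end{proof}

It remains to show that this lower bound covers every structure that is not quadratic.

\begin{proposition}\label{prop:flat}
If $\theta(C)$ is flat for every enforceable $C$, then $A$ is quadratic.
\end{proposition}
\begin{proof}
Taking $C=D$ gives (Q2).

For (Q1), choose a relation $R$ and two of its positions, which we display first. Put
\[ \Delta(x,x',y,y',\tup{z}):=R(x,y,\tup{z})+R(x,y',\tup{z})+R(x',y,\tup{z})+R(x',y',\tup{z}). \]
Let $C(x,x',y,y')$ say that $\Delta$ is constant in $\tup{z}$. This is enforceable. It depends only on types, because replacing one of $x,x',y,y'$ by an equivalent element changes two summands by the same constant. It holds of $(x,x,y,y')$, $(x,x',y,y)$ and $(x,x,y,y)$, where $\Delta$ vanishes. By flatness it holds of every $(x,x',y,y')$.

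Now let $I$ contain the two chosen positions and at least one more. The term $R_I$ of (\ref{eq:mobius}) is a sum of $2^{|I|-2}$ values of $\Delta$ that differ only in $\tup{z}$. So it is zero, which proves (Q1).

For (Q3), let $u\in U$. Write $u(x)=p(x,o)$, where $p(x,w)$ is a sum of atoms of the form $R(w,\ldots,w,x,w,\ldots,w)$. If $x\equiv x'$, then $p(x,w)+p(x',w)$ does not depend on $w$. So, for every $w$, we have $\theta(x)\in T_u$ exactly when $p(y,w)$ is constant over $y\equiv x$. By Lemma~\ref{lem:closure}$(ii)$, the condition $\theta(x)\in T_u$ is enforceable, and hence $T_u$ is flat.

Given $x_0,x_1,x_2$ with types in $T_u$, consider the tuples $(z_0,z_1,z_2,z_3)$ satisfying
\[ \theta(z_0)\in T_u,\qquad\theta(z_i)+\theta(z_0)=\theta(x_i)+\theta(x_0)\ \ (i=1,2),\qquad\sum_{i=0}^3\theta(z_i)=0. \]
These conditions are enforceable. As $T_u$ is flat, such a tuple exists for every choice of $\theta(z_0)\in T_u$, and all its types lie in $T_u$. Let $C(x_0,x_1,x_2)$ say that the types of $x_0,x_1,x_2$ lie in $T_u$ and that, for every $w$, the sum $\sum_{i=0}^3p(z_i,w)$ is constant over these tuples. Then $C$ is enforceable and depends only on types.

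If $x_0\equiv x_1$ or $x_0\equiv x_2$, the four summands cancel in pairs. Hence $C$ holds of $(x_0,x_0,x_2)$, $(x_0,x_1,x_0)$ and $(x_0,x_0,x_0)$. By flatness it holds of $(x_0,x_1,x_2)$. Taking $w=o$, we see that every second difference of the function induced by $u$ on $T_u$ is constant. That function therefore has degree at most two.
\end{proof}

\subsection{The classification}

Propositions \ref{prop:linear}, \ref{prop:quadratic}, \ref{prop:parityhard}, \ref{prop:pspace} and \ref{prop:flat} combine to give our main result.

\begin{theorem}\label{thm:parity}
Let $B$ be affine, let $\Gamma=B\cup\{\exists,\forall\}$, and let $A$ be a finite relational structure.
\begin{itemize}
\item If $A$ is linear, then $\Gamma$-$\MC(A)$ is in \Logspace.
\item If $A$ is quadratic but not linear, then $\Gamma$-$\MC(A)$ is \ParityL-complete.
\item Otherwise $\Gamma$-$\MC(A)$ is \Pspace-complete.
\end{itemize}
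\end{theorem}

The criterion is simpler in the presence of equality. We identify a domain of size two or four with \F\ or $\F^2$, so that relations become polynomials. Their degrees do not depend on the identification, because every permutation of these two spaces is affine.

\begin{corollary}\label{cor:equality}
Let $\Gamma$ be as in Theorem~\ref{thm:parity}, and suppose that equality is a relation of $A$.
\begin{itemize}
\item If $||A||=1$, then $\Gamma$-$\MC(A)$ is in \Logspace.
\item If $||A||=2$, then it is in \Logspace, \ParityL-complete or \Pspace-complete, according as the largest degree of a relation is one, two or more.
\item If $||A||=4$, then it is \ParityL-complete if every relation has degree at most two, and \Pspace-complete otherwise.
\item If $||A||=3$ or $||A||\ge5$, then it is \Pspace-complete.
\end{itemize}
\end{corollary}
\begin{proof}
On at most two elements, (Q2) and (Q3) are automatic, which gives the first two cases. Let $||A||=n\ge3$. The component of $\theta(a)$ that comes from equality is the indicator function of $\{a\}$, up to complementation. So $\theta$ is injective. If $T$ is flat, then any three-element set must be the complement of a singleton, so $n=4$.

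Let $n=4$. If $A$ is quadratic, then $T$ is a plane. By the proof of Proposition~\ref{prop:quadratic}, each relation is then a sum of bilinear forms and functions of one argument, and all of these have degree at most two. Conversely, suppose every relation has degree at most two. Then (Q1) holds. The sum of a relation over the four values of one argument is a second difference, and so is constant. Thus the four types sum to zero, which is (Q2). Finally, $T_u=T$ for every $u$, and every function on a plane has degree at most two.
\end{proof}

Equality on $\F^2$ is the polynomial $(1+x_1+y_1)(1+x_2+y_2)$. So a four-element set with equality alone is \ParityL-complete. We can now state the result for all sets of connectives.

\begin{theorem}
Let $B$ be any finite set of Boolean connectives and $A$ any finite relational structure.
\begin{itemize}
\item $(B\cup\{\exists\})$-$\MC(A)$ is in \Ptime\ or \NP-complete, and $(B\cup\{\forall\})$-$\MC(A)$ is in \Ptime\ or \coNP-complete.
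\item Unless $B$ is conjunctive or disjunctive, $(B\cup\{\exists,\forall\})$-$\MC(A)$ is in \Logspace\ or is complete for \ParityL, \NP, \coNP\ or \Pspace.
\end{itemize}
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:post}. Sets with a median are covered by Theorem~\ref{thm:median}, and affine sets by Proposition~\ref{prop:onequant} and Theorem~\ref{thm:parity}. Proposition~\ref{prop:conj} covers unary sets, and reduces the remaining one-quantifier cases to four fragments. Of these, $\{\vee,\exists\}$ and $\{\wedge,\forall\}$ are in \Logspace\ \cite{Martin}, while $\{\wedge,\exists\}$ and its dual $\{\vee,\forall\}$ obey the CSP dichotomy \cite{Bulatov,Zhuk}.
\end{proof}

\section{Sentences not in Prenex Form}

Suppose now that quantifiers may occur beneath connectives. After renaming variables, a quantifier can be moved out through any monotone connective, so nothing changes for monotone $B$. For unary $B$ there is still at most one relevant atom, and the problem remains in \Logspace. In the other cases the restriction to prenex form matters.

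\begin{theorem}
Suppose that $B$ is not unary and has a non-monotone member, and that $A$ has both a true and a false $\Gamma$-sentence. Then evaluating arbitrary $\Gamma$-sentences on $A$ is
\begin{itemize}
\item in \Logspace, if every relation of $A$ is empty or full;
\item in \Ptime, if $B$ is affine and $A$ is linear;
\item \Pspace-complete in all other cases.
\end{itemize}
\end{theorem}
\begin{proof}
In the first case the quantifiers can be ignored. In the second, every subformula is equivalent to a constant plus a sum of functions of one variable, and we compute these sums from the atoms upwards. Quantifying a variable whose function is not constant turns the whole sum into a constant. Quantifying any other variable leaves its value unchanged.

For hardness, the two given sentences supply the constants. These give negation, with its argument occurring once, and hence both quantifiers. If $B$ is not affine, it expresses a median, and we encode quantified Boolean formulae as in Section 4.

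Suppose $B$ is affine and $A$ is not linear. The constants also give exclusive or, with each argument occurring once. If a gadget $\tup{Q}\tup{y}\,p$ enforces a relation, then $\tup{Q}\tup{y}\,\neg p$ defines it. So conjunctions of conditions $x\equiv x'$ are definable. By taking sums, so is any Boolean function of a fixed number of these conditions.

Represent each variable of a quantified 3-CNF formula by a condition $x_i\equiv x_i'$, which can take either truth value. If $\gamma$ represents a clause and $y,y'$ are fresh, then $\psi\wedge\gamma$ is equivalent to
\[ \forall y\,\forall y'\ \big(\psi\oplus((y\equiv y')\wedge\neg\gamma)\big). \]
Here $\psi$ occurs once, and the other summand has a definition of bounded size. So we can adjoin the clauses one at a time, and then quantify the pairs $x_i,x_i'$.
\end{proof}

In particular, every \ParityL-complete case of Theorem~\ref{thm:parity} becomes \Pspace-complete when prenex form is not required.

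\section{Further Work}

For prenex sentences on finite structures, the only cases left unclassified are the QCSP and its dual. For arbitrary sentences with affine connectives on a linear structure, we have shown only membership in \Ptime, and we do not know whether logarithmic space suffices.

Two extensions of Theorem~\ref{thm:parity} seem natural. One is to count the true atoms modulo a number other than two, where reversing the quantifiers of a gadget no longer simply exchanges the roles of the players. The other is to allow infinite structures. Lemma~\ref{lem:closure} holds for them unchanged, but Proposition~\ref{prop:pspace} depends on finiteness through Theorem~\ref{thm:wnu}.

\end{document}
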